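# Top-$k$ data selection over noisy networks at the capacity of a single link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents with noisy links must find the $k$-th largest of their measurements. Zhang and Vasconcelos proved that a two-time-scale subgradient method converges almost surely to this sample quantile. They left open its rate and the design of faster algorithms. We show that the best rate obtainable with their step sizes is $t^{-1/3}$. We then give a bounded-power algorithm whose error is almost surely at most $e^{-(C-o(1))t}$, where $C$ is the capacity of one Gaussian link. This holds for every connected graph, dataset and $k$, and for any noise with a given second moment. On a graph of diameter $D$, accuracy $\varepsilon$ takes $(1+\eta)C^{-1}\log(1/\varepsilon)+O_\eta(D\log^4 n)$ rounds for bounded data. The exponent $C$ is optimal on every graph with a bridge. On an arbitrary graph, the optimal exponent equals the capacity for flooding one message.

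## 1. Introduction

Many tasks in sensing and distributed learning require a network to decide which $k$ of its agents hold the largest measurements. It is enough for every agent to learn the $k$-th largest value, which is a sample quantile, and compare it with its own. We ask how fast this can be done when agents talk only to their neighbors and every link adds noise.

Building on Lee et al. (2018), Zhang and Vasconcelos (2023, Theorem 1) proved that a two-time-scale subgradient method converges almost surely to the quantile. They gave no rate. Their later accelerated method (Zhang and Vasconcelos, 2024) exchanges exact real numbers and is tuned to the gap in the data. General optimization methods for noisy links, such as those of Saha et al. (2020) and Wang et al. (2026), have polynomial guarantees.

Selection also has a long history in distributed computing. Bisection with counting (Patt-Shamir, 2007) spends order $D$ rounds on each digit of the answer. Combined with coding (Rajagopalan and Schulman, 1994), it converges geometrically over noisy links, but its exponent vanishes as the diameter grows. Kuhn et al. (2007) need $O(D\log_D n)$ rounds when each message carries a whole data item, so a direct simulation over noisy links multiplies this cost by the number of digits.

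The closest work is that of Casteigts et al. (2019), who use pipelining to compute the *maximum* of $b$-bit integers in $O(D+b)$ rounds with short *noiseless* messages. We obtain an additive bound for every quantile, over noisy links, with the optimal constant in front of the number of digits. Our algorithm also recovers from its own errors, which gives an almost sure rate. To our knowledge, no earlier algorithm computes a general quantile over noisy links with an exponent independent of the network.

Several ingredients are classical: random pivots (Hoare, 1961), their use on strings (Bentley and Sedgewick, 1997), random priorities (Seidel and Aragon, 1996), and fingerprints and the rectangle property of protocols (Kushilevitz and Nisan, 1997). Our first lower bound follows the cut-set method of Ayaso et al. (2010) and Xu and Raginsky (2017). We also compare quantiles with averages, for which Su and El Gamal (2010) proved rate bounds over noiseless links.

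## 2. Problem setup

The agents $[n]$, $n\ge2$, form a connected undirected graph $\mathcal G$ with diameter $D$ and minimum degree $d_{\min}$. Agent $i$ holds $z_i\in\mathbb R$, and ties are allowed. For $p\in(0,1)$, the sample quantile $\theta_p$ is the $\lceil np\rceil$-th smallest datum. It is the $k$-th largest when $(n-k)/n<p\le(n-k+1)/n$.

The links are those of Zhang and Vasconcelos (2023). In round $t=0,1,\dots$, agent $j$ broadcasts one real number $m_j(t)$, and each neighbor $i$ receives $m_j(t)+v_{ji}(t)$ on a separate link. The message $m_i(t)$ and the estimate $w_i(t)$ may depend on $z_i$, on private coins, and on the signals that $i$ received before round $t$. The error is
$$e(t)=\max_i|w_i(t)-\theta_p|.$$

Rates are meaningful only under a power limit, since amplification would otherwise remove the noise. Fix any $P>0$. An algorithm is *admissible* if, whatever the agents receive,
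$$\sum_{u<t}m_i^2(u)\le Pt\qquad\text{for all } i \text{ and } t.\tag{1}$$
For a noise level $\sigma^2>0$, and with natural logarithms, define
$$C_d=\tfrac12\log(1+dP/\sigma^2),\qquad C=C_1 .$$

We treat quantile inference as the problem of learning digits. Let
$$\phi(\xi)=\frac12+\frac{\xi}{2(1+|\xi|)},\qquad \zeta_i=\phi(z_i),\qquad \zeta_*=\phi(\theta_p).$$
The map $\phi$ is an increasing bijection from $\mathbb R$ to $(0,1)$. For a binary string $s$ of length $|s|$, the numbers whose binary expansion begins with $s$ form an interval $J(s)=[a(s),a(s)+2^{-|s|})$. Call $s$ *correct* if $\zeta_*\in J(s)$. This is equivalent to
$$\#\{i:\zeta_i<a(s)\}<np\le\#\{i:\zeta_i<a(s)+2^{-|s|}\}.\tag{2}$$
The agents with $\zeta_i\in J(s)$ are the *candidates* for $s$.

One could extend $s$ by one digit at a time using (2). Each digit would then cost a sweep of the network, and one decoding error would spoil the limit. Instead, a random candidate will propose a long block of its own digits, and the network will verify the block with a few counts. A periodic audit will remove past errors.

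## 3. Distributed algorithm and main result

**Assumption 1.** The noise vectors $(v_{ij}(t))_{i,j}$, $t\ge0$, are i.i.d. and independent of the coins, and $\mathbf E[v_{ij}^2(t)]\le\sigma^2$.

The agents know $n$, $p$, $P$, $\sigma^2$ and a confidence parameter $\delta\in(0,1)$. They have no identifiers or shared randomness. They do not know the graph, the noise distribution, or the range and gaps of the data.

Time is divided into *epochs* $r=0,1,\dots$ with parameters
$$\Lambda=r+\lceil\log_2(n/\delta)\rceil+K_0,\quad B=2^r,\quad \ell=\lceil\Lambda^{3/2}\rceil,\quad S=\lceil\Lambda^{5/4}\rceil,\quad N=SB.$$
The integer $K_0$ depends only on $P$ and $\sigma^2$ and is fixed in Section 4. An epoch consists of *slots* of $\ell$ rounds. In a slot, each agent broadcasts one *word*, which is either blank or a string of $b=b(\ell)$ bits, using the code of Lemma 4. It decodes one word from each neighbor. We use three subroutines.

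- **Min** ($B$ slots). Each agent starts with an integer or a blank, read as $+\infty$. In each slot it broadcasts the smallest value it has seen.
- **Sum** ($2B$ slots). The inputs are bits, and a rooted tree is given. For $B$ slots, each agent broadcasts its input plus the latest values received from its children, initially zero. The root then distributes its total by Min, with all other agents starting blank.
- **Test** ($4B$ slots). Two calls to Sum evaluate (2).

Agent $i$ keeps a string $s_i$, initially empty. Its estimate is
$$w_i=\phi^{-1}\big(\text{midpoint of }J(s_i)\big),$$
and it *selects itself* if $\zeta_i\ge a(s_i)$.

**Algorithm 1 (one epoch).**

1. **Tree.** Stay silent for one slot. Draw a fresh uniform *tag* of $4\Lambda$ bits and run Min on the tags. The first slot of Min reveals the neighbors' tags. The owner of the minimum is the root. Every other agent takes as parent a neighbor from which it first heard the minimum, and announces the parent's tag in one more slot.

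2. **Audit.** Let $F_s$ be the polynomial over $\mathrm{GF}(2^{4\Lambda})$ whose coefficients are a leading $1$ followed by the digits of $s$. Draw a uniform field element $\chi_i$ and broadcast $(\chi_i,F_{s_i}(\chi_i))$. Raise a flag if a received pair disagrees with $F_{s_i}$. Run Sum on the flags and Test on $s_i$. If there is a flag or the test fails, empty $s_i$.

3. Repeat the following **stage** $S$ times.
   - **Pivot.** The candidates run Min on their tags, with the other agents starting blank. The owner of the minimum is the *pivot*.
   - **Stream** ($N+B$ slots). The pivot broadcasts, as $N$ words, the $Nb$ digits $y_1\cdots y_{Nb}$ that follow its current string in the expansion of its own $\zeta_i$. Every other agent sends blanks until it hears a nonblank word. It then picks one neighbor that sent such a word and repeats that neighbor's $N$ words with a delay of one slot.
   - **Verify** ($8\Lambda B$ slots). By bisection, using at most $2\Lambda$ calls to Test, find the largest $j\le Nb$ such that $s_iy_1\cdots y_j$ is correct.
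   - **Update.** Append $y_1\cdots y_j$ to $s_i$. If $j<Nb$, also append $1-y_{j+1}$.

Every step takes its allotted number of slots, whatever is received. If errors or a small $B$ leave a required value undefined or out of range, the agent uses zeros instead. The agents therefore never lose synchronization.

**Theorem 1.** *Let $\mathcal G$ be any connected graph, $z\in\mathbb R^n$ any dataset and $p\in(0,1)$. Under Assumption 1, Algorithm 1 is admissible and has the following properties.*

*(a) Almost surely, $w_i(t)\to\theta_p$ for all $i$, and*
$$\limsup_{t\to\infty}\frac1t\log e(t)\le-C .$$

*(b) For every $\eta>0$ there is $K_\eta$, depending only on $\eta$, $P$ and $\sigma^2$, such that the following holds with probability at least $1-\delta$. For all $\varepsilon\in(0,1]$ and all*
$$t\ \ge\ \frac{1+\eta}{C}\log\frac{(1+|\theta_p|)^2}{\varepsilon}+K_\eta\,D\log^4\frac n\delta,\tag{3}$$
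*we have $e(t)\le\varepsilon$, every agent with $z_i\ge\theta_p$ selects itself, and no agent with $z_i\le\theta_p-\varepsilon$ does.*

If the $k$-th and $(k+1)$-th largest data differ by $\Delta>0$, selection is therefore exact from time (3) onward, with $\varepsilon=\min\{\Delta,1\}$. The agents need not know $\Delta$. The theorem also covers biased noise and integer values of $np$, both of which Zhang and Vasconcelos (2023) exclude.

For the converse, consider *Gaussian links*, where all $v_{ij}(t)$ are independent $\mathcal N(0,\sigma^2)$. We now allow algorithms tailored to the labelled graph, with unlimited memory. An algorithm has *exponent $R$ at $z$* if $\mathbf P(e(t)>e^{-Rt})\to0$.

Call $R$ a *flooding rate* if, for each agent $o$ and each $\gamma>0$, there are admissible protocols of arbitrarily large length $t$ that deliver any one of at least $e^{Rt}$ messages from $o$ to all agents with error probability at most $\gamma$. Let $\Phi(\mathcal G)$ be the supremum of the flooding rates.

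**Theorem 2.** *Consider admissible algorithms over Gaussian links, and any $p\in(0,1)$.*

*(a) Let $A$ be a nonempty proper subset of $[n]$ whose $d$ outgoing edges all start at one agent. For any algorithm, the set of datasets whose quantile is held in $A$, and at which the algorithm has an exponent above $C_d$, has Lebesgue measure zero. Moreover, if $\varepsilon,\delta<1/2$ and $\mathbf P(e(t)>\varepsilon)\le\delta$ for all $z\in[0,1]^n$, then*
$$t\ge\max\Big\{D,\ \frac{(1-\delta)\log(1/(2\varepsilon))-\log2}{C_d}\Big\}.\tag{4}$$

*(b) The supremum of the exponents that an algorithm can have at all datasets is $\Phi(\mathcal G)$.*

*(c) Suppose $\mathcal G$ contains a path made of three bridges. If an algorithm for the average $\frac1n\sum_i z_i$, in place of $\theta_p$, has exponent $R$ at all datasets, then $R\le\frac23C_2$.*

If $\mathcal G$ has a bridge, (a) applies to both of its sides with $d=1$. The exponent in Theorem 1 is then optimal at almost every dataset. For small $\delta$, (4) also matches the leading constant of (3), and it matches the second term up to the logarithmic factor. On any graph, taking $A$ to be one agent of minimum degree gives
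$$C\le\Phi(\mathcal G)\le C+\tfrac12\log d_{\min}.$$

Finally, $\frac23C_2<C$ exactly when $P/\sigma^2>(1+\sqrt5)/2$. In this range, on every tree of diameter at least three, Algorithm 1 computes any quantile with a larger exponent than any algorithm can achieve for the mean.

## 4. Almost sure convergence analysis

Let $t_r$ be the first round of epoch $r$. The length of this epoch is
$$T_r=\ell\big[7B+3+S\big(N+(8\Lambda+2)B\big)\big]=(1+o(1))\Lambda^4\,2^r.\tag{5}$$
In this section, $o(\cdot)$ refers to $\Lambda\to\infty$ and is uniform in everything except $P$ and $\sigma^2$.

A stage appends at most $Nb$ digits, and $b=O(\ell)$ and $B\le2^\Lambda$. We can therefore choose $K_0$ so that the following hold in every epoch:

- Lemma 4 applies to $\ell$, and $b\ge8\Lambda$, so every control message fits in one word.
- The number of slots in the epoch, and the total number of digits that can be appended up to its end, are less than $2^{2\Lambda}$.
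- We have $n+1\le2^\Lambda$ and $2^{4\Lambda}\exp(-\Lambda^{9/8})+4\cdot2^{-2\Lambda}\le2^{-\Lambda-1}$.

**Proof of Theorem 1.** At any time during slot $j$ of an epoch, at least $(j-1)\ell$ rounds of the epoch have elapsed. Since the first slot is silent, an agent has used at most $(j-1)\ell P$ energy in the epoch. This proves (1).

**Part 1: Most epochs are good.** List the agents in nondecreasing order of their data, breaking ties in a fixed way. Let $o$ be the agent in position $\lceil np\rceil$. Call an agent a *record* if it has the smallest tag in the segment of the list from itself to $o$, endpoints included. An epoch is *good* if:

1. all words are decoded correctly;
2. the tags are distinct;
3. some agent raises a flag, in case the strings differ at the start of the epoch;
4. there are at most $8\Lambda$ records.

The noise in a slot is independent of the words sent in it. By Lemma 4 and a union bound, condition 1 fails with probability at most $n^22^{2\Lambda}\exp(-\Lambda^{9/8})$. Condition 2 fails with probability at most $n^22^{-4\Lambda}$.

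If the strings differ, fix two neighbors with different strings. Their polynomials are distinct and have degree less than $2^{2\Lambda}$. They agree at a uniform field element with probability at most $2^{-2\Lambda}$. This bounds the probability that condition 1 holds and condition 3 fails.

Given that the tags are distinct, their order is uniformly random. Walk along the list from $o$ in one direction. The relative ranks of the successive tags are independent, and the $j$-th agent is a record with probability $1/j$. The number $Z$ of records in this direction thus satisfies
$$\mathbf E[2^Z]\le\prod_{j=1}^n(1+1/j)=n+1 .$$
By Markov's inequality in both directions, the probability that condition 2 holds and condition 4 fails is at most $2(n+1)2^{-4\Lambda}$. Adding the four bounds gives
$$\mathbf P(\text{epoch } r\text{ is not good})\le2^{-\Lambda-1}\le\delta\,2^{-r-1}.\tag{6}$$

**Part 2: Progress in a good epoch.** Consider a good epoch with $B\ge D$. Min gives every agent the global minimum. An agent at distance $j$ from the root first hears the smallest tag in the $j$-th slot of Min, from agents at distance $j-1$. Step 1 therefore builds a spanning tree of depth at most $D$. Hence Sum is exact, and so is Test when all agents apply it to the same string.

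If the strings differ at the start, or are equal but incorrect, all agents empty them. If they are equal and correct, nobody does. So after the audit, all agents hold the same correct string $s$.

Each stage preserves this property. There is a unique pivot, since $o$ is a candidate. An agent at distance $j$ from the pivot receives the last word of the stream in slot $N+j-1$, so all agents obtain the same block $y$. Correctness of $sy_1\cdots y_j$ is monotone in $j$ and holds for $j=0$. Since $Nb<2^{2\Lambda}$, the bisection succeeds. If it returns $j<Nb$, the next digit of $\zeta_*$ is not $y_{j+1}$, so the appended digit is right.

Call a stage *short* if $j<Nb$. After a short stage, its pivot is not a candidate for the rest of the epoch. Different short stages therefore have different pivots. The candidates always form a segment of the list that contains $o$, so every pivot is a record. Hence at most $8\Lambda$ of the $S$ stages are short, whatever the data.

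Suppose $q\le S$ stages are complete at time $t\in[t_r,t_{r+1}]$. Then
$$t-t_r\le\ell\big[7B+3+(q+1)\big(N+(8\Lambda+2)B\big)\big]\le qN\ell+O(\Lambda^{15/4}2^r).$$
At least $(q-8\Lambda)Nb$ digits have been appended since the audit. We also have $b\log2=(C-o(1))\ell$ and $\Lambda N\ell=O(\Lambda^{15/4}2^r)$. Together with (5), this yields
$$(\text{digits appended in epoch } r\text{ by time } t)\cdot\log2\ \ge\ C(t-t_r)-\nu(r)T_r.\tag{7}$$
Since $\Lambda\ge r$, we can take $\nu(r)$ nonincreasing, tending to zero, and dependent only on $r$, $P$ and $\sigma^2$.

**Part 3: The rate.** Suppose that $2^{r_0}\ge D$ and that all epochs $r\ge r_0$ are good. After the audit of epoch $r_0$, the agents share a correct string $s(t)$, which is never emptied again. By (5), there is an absolute constant $K$ with $t_{r+1}\le Kt_r$ for $r\ge1$. Summing (7), we obtain for every $r_1>r_0$ and $t\ge t_{r_1}$,
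$$|s(t)|\log2\ \ge\ C(t-t_{r_1})-K\nu(r_1)\,t.\tag{8}$$

For $|\xi-\theta_p|\le1$ we have $\phi'(\xi)\ge1/(8(1+|\theta_p|)^2)$. Thus, for a correct $s$ and $\varepsilon\le1$,
$$2^{-|s|}\le\frac{\varepsilon}{8(1+|\theta_p|)^2}\quad\Longrightarrow\quad J(s)\subset\big(\phi(\theta_p-\varepsilon),\,\phi(\theta_p+\varepsilon)\big).\tag{9}$$
This inclusion and $a(s)\le\zeta_*$ imply all three conclusions of (b).

By (6) and the Borel–Cantelli lemma, a finite $r_0$ exists almost surely. Letting $t\to\infty$ and then $r_1\to\infty$ in (8) gives $\liminf_t|s(t)|\log2/t\ge C$. With (9), this proves (a).

By (6), we may take $r_0=\lceil\log_2D\rceil$ with probability at least $1-\delta$. Choose $r_\eta\ge1$ with $K\nu(r_\eta)\le C\eta/(1+\eta)$, and set $r_1=r_0+r_\eta$. Then (8) gives
$$|s(t)|\log2\ge \frac{Ct}{1+\eta}-Ct_{r_1}.$$
By (5) and $D\le n$, we have $t_{r_1}=O_\eta(D\log^4(n/\delta))$. For $K_\eta$ large enough, (3) therefore implies both $t\ge t_{r_1}$ and the hypothesis of (9). This proves (b). ∎

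## 5. Optimality analysis

**Proof of Theorem 2.** We begin with three observations.

First, for any agent $o$, give the datum $0$ to $\lceil np\rceil-1$ other agents and the datum $1$ to the remaining ones. Then $\theta_p=z_o$ for all $z_o\in[0,1]$. Call this the *padded dataset*.

Second, let the data be random, and fix $t$ and a set of directed links. Let $\omega$ consist of all coins and the noise on all other links. All entropies and informations below are conditional on $\omega$. Put $h_0=\frac12\log(2\pi e\sigma^2)$. Given the data, $\omega$ and the past signals on the chosen links, the next messages are determined. So, given the data, the signals on the chosen links have differential entropy $h_0$ per link and round. If $Y$ collects the signals before round $t$ on $d$ links leaving one agent $j$, then
$$h(Y)\le\sum_{u<t}\Big[dh_0+\tfrac12\log\big(1+d\,\mathbf E[m_j^2(u)]/\sigma^2\big)\Big]\le t(dh_0+C_d).\tag{10}$$
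The first inequality is the Gaussian entropy bound for the second-moment matrix $\sigma^2I+\mathbf E[m_j^2(u)]\mathbf 1\mathbf 1^T$. The second uses concavity and (1).

Third, suppose an integer variable $X$ takes $e^{O(t)}$ values, and a function of $(Y,\omega)$ is within a constant of $X$ with probability tending to one. Then Fano's inequality gives $H(X\mid Y)=o(t)$.

**Part 1: Proof of (a).** Choose the $d$ links leaving $A$, with signals $Y$. Fix all data except $z_o$, for some $o\in A$. The estimates outside $A$ are functions of $(Y,\omega)$, and (10) gives $I(z_o;Y)\le tC_d$.

Suppose the first claim fails. By Fubini's theorem, we can find $R>C_d$, an agent $o\in A$, values of the other data, and a bounded set $\mathcal Z$ of positive measure with the following property: for all $z_o\in\mathcal Z$, we have $\theta_p=z_o$ and the algorithm has exponent $R$.

Take $z_o$ uniform on $\mathcal Z$ and let $X=\lfloor e^{Rt}z_o\rfloor$. Each value of $X$ has probability $O(e^{-Rt})$, so $H(X)\ge Rt-O(1)$. Dominated convergence and the third observation give $H(X\mid Y)=o(t)$. Hence $Rt-o(t)\le tC_d$, a contradiction.

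For (4), use the padded dataset with $z_o$ uniform on $\lceil1/(2\varepsilon)\rceil$ equally spaced points from $0$ to $1$. Their spacing exceeds $2\varepsilon$, so Fano's inequality gives the second bound. For the first, take any agents $o$ and $i$ at distance $D$. If $t<D$, the law of $w_i(t)$ does not depend on $z_o$. It cannot be within $\varepsilon$ of both $0$ and $1$ with probability above $1/2$.

**Part 2: Proof of (b).** Suppose an algorithm has exponent $R$ at all datasets. Let $R'<R$ and $M=2\lceil e^{R't}\rceil$. To send message $j\in[M]$, agent $o$ draws $z_o$ uniformly from the middle third of $[(j-1)/M,j/M]$. The network then runs the algorithm on the padded dataset. For large $t$, the error probability averaged over messages is at most
$$3\int_0^1\mathbf P(e(t)>e^{-Rt})\,dz_o,$$
which tends to zero. Keeping the better half of the messages shows that $R'\le\Phi(\mathcal G)$.

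Conversely, let $R'<R<\Phi(\mathcal G)$. For each agent $o$, fix a flooding protocol with length $\ell_o$, error probability at most $\gamma$, and $M_o\ge e^{R\ell_o}$ messages. In Algorithm 1, append the agents' labels to their tags, so that Min reveals the pivot $o$. Replace the stream by $q=\lfloor N\ell/\ell_o\rfloor$ runs of the protocol for $o$.

Let each run carry one letter of a code of length $q$ and minimum distance above $4\gamma q$. The greedy construction gives such a code with at least $2^{-q}M_o^{(1-4\gamma)q}$ words. If $\gamma$ is small, and the $\ell_o$ and then $K_0$ are large, it carries $N\lfloor R'\ell/\log2\rfloor$ digits.

Decoding fails only if more than $2\gamma q$ runs fail. By Hoeffding's inequality, this has probability at most $e^{-2\gamma^2q}$, which is summable over all stages. The modified algorithm is admissible, and the proof of Theorem 1(a) applies with $R'$ in place of $C$. Letting $R'\uparrow\Phi(\mathcal G)$ proves (b).

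**Part 3: Proof of (c).** Label the path $1,2,3,4$. Let $z_2,z_3$ be independent and uniform on $[0,1]$, and let all other data be zero. Choose the links $2\to1$ and $2\to3$, with signals $U$, and the links $3\to2$ and $3\to4$, with signals $V$.

Put $M=\lceil e^{Rt}\rceil$, $X_j=\lfloor Mz_j\rfloor$ and $X=X_2+X_3$. Since the three edges are bridges, $w_1(t)$ is a function of $(U,\omega)$ and $w_4(t)$ is a function of $(V,\omega)$. Both $nMw_1(t)$ and $nMw_4(t)$ are within $2n+2$ of $X$ with probability tending to one. Therefore $H(X\mid U)$ and $H(X\mid V)$ are $o(t)$, and
$$I(U;V)\ge H(X)-H(X\mid U)-H(X\mid V)\ge Rt-o(t).$$

Given $\omega$ and the past of $(U,V)$, the message of agent 2 depends only on $z_2$, and that of agent 3 only on $z_3$. The likelihood of $(U,V)$ thus factors into a function of $z_2$ and a function of $z_3$. So $z_2$ and $z_3$ are independent given $(U,V,\omega)$, and
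$$H(X_2\mid U,V)=H(X_2\mid X_3,U,V)\le H(X\mid U)=o(t).$$
The same holds for $X_3$, so $I(z_2,z_3;U,V)\ge2Rt-o(t)$. Adding the two bounds and using (10),
$$3Rt-o(t)\le I(U;V)+I(z_2,z_3;U,V)=h(U)+h(V)-4th_0\le2tC_2 .\qquad∎$$

## 6. Rate of the two-time-scale method

For comparison, we determine the rate of the method of Zhang and Vasconcelos (2023). Let $L$ be the graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Starting from $w(0)=z$, their iteration is
$$w(t+1)=(I-\beta(t)L)\big(w(t)-\alpha(t)g(t)\big)+\beta(t)\tilde v(t).\tag{11}$$
Here $g_i(t)=\mathbf 1(w_i(t)\ge z_i)-p$, and $\tilde v_i(t)$ is the total noise received by agent $i$. Their step sizes are $\alpha(t)=\alpha_0(t+1)^{-\tau_1}$ and $\beta(t)=\beta_0(t+1)^{-\tau_2}$, where
$$\alpha_0\ge1,\qquad 0<\beta_0\le\frac2{\lambda_2+\lambda_n},\qquad \frac12<\tau_2<\tau_1\le1,\qquad 2\tau_1-\tau_2>1.$$
Define $\psi(t)=\alpha(t)/\beta(t)+\beta^2(t)/\alpha(t)$.

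**Proposition 3.** *Suppose that Assumption 1 holds, the noise has mean zero, and $np\notin\mathbb Z$. Then (11) satisfies $e(t)=O_{\mathbf P}(\psi(t))$. If the data are not all equal and $\mathbf 1^T\tilde v(t)$ has positive variance, then $e(t)$ is not $o_{\mathbf P}(\psi(t))$.*

Since $\psi^3\ge(\alpha/\beta)^2(\beta^2/\alpha)=\alpha$, the best order is $t^{-1/3}$. It is attained at $(\tau_1,\tau_2)=(1,2/3)$.

**Proof.** Let $x=w-\theta_p\mathbf 1$, with average $\bar x$, and put $x_\perp=x-\bar x\mathbf 1$ and $X_t=\|x(t)\|$. Write $\mathbf E_t$ for expectation given the past. Constants $K$ may depend on the instance and change from line to line.

**Part 1: A drift inequality.** Each $g_i$ is a subgradient at $w_i$ of the convex, 1-Lipschitz function $f_i(\xi)=(\xi-z_i)^+-p\xi$. The sum $f=\sum_if_i$ is minimized at $\theta_p$, and its slopes have magnitude at least $\mu=\operatorname{dist}(np,\mathbb Z)$. With $c=\mu/\sqrt n$,
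$$\langle x,g\rangle\ge\sum_if_i(w_i)-f(\theta_p)\ge\mu|\bar x|-\sqrt n\|x_\perp\|\ge c\|x\|-2\sqrt n\|x_\perp\|.$$
We also have $\|(I-\beta L)y\|^2\le\|y\|^2-\lambda_2\beta\|y_\perp\|^2$ for every $y$, and $\|(x-\alpha g)_\perp\|^2\ge\frac12\|x_\perp\|^2-n\alpha^2$. Therefore
$$\mathbf E_tX_{t+1}^2\le X_t^2-2c\alpha X_t+4\sqrt n\,\alpha\|x_\perp\|-\tfrac12\lambda_2\beta\|x_\perp\|^2+K(\alpha^2+\beta^2).$$
Maximizing over $\|x_\perp\|$ gives
$$\mathbf E_tX_{t+1}^2\le X_t^2-2c\alpha(t)X_t+K\alpha(t)\psi(t).\tag{12}$$
Since $\sum\alpha\psi<\infty$ and $\sum\alpha=\infty$, Lemma 5 shows that $X_t\to0$ almost surely.

**Part 2: Upper bound.** Fix a large $t$ and consider times $u\in[t',t]$, where $t'=\lceil t/2\rceil$. On this window, $\alpha$, $\beta$ and $\psi$ vary by at most a factor of two. Put $a=\lambda\psi(t)$ and $\kappa=c\alpha(t)/2$. For a large constant $\lambda$ we have $\kappa\le a$, because $\alpha\le\beta_0\psi$. Jensen's inequality and (12) also give
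$$\mathbf E_uX_{u+1}\le X_u-\kappa\ \text{ if } X_u\ge a,\qquad \mathbf E_uX_{u+1}\le2a\ \text{ if } X_u<a .$$

Let $M_u$ be the martingale with increments $X_{u+1}-\mathbf E_uX_{u+1}$. Since the norm is 1-Lipschitz, these increments have variance at most $K\beta^2(t)$. Let $\Omega$ be the event that $M_t-M_u\le a+\kappa(t-u)/2$ throughout the window. Kolmogorov's inequality gives
$$\mathbf P(\Omega^c)\le\sum_{j\ge0}\mathbf P\Big(\max_{t-u\le2^ja/\kappa}|M_t-M_u|>2^{j-2}a\Big)\le\sum_{j\ge0}\frac{K\beta^2(t)}{2^j\kappa a}\le\frac K\lambda .$$

On $\Omega$, if $u<t$ is the last time in the window with $X_u<a$, then
$$X_t\le2a-\kappa(t-u-1)+M_t-M_u\le4a.$$
If there is no such time, then $X_t\le X_{t'}+a-\kappa(t-t')/2$. Now $\kappa(t-t')$ is bounded away from zero, and $X_{t'}\to0$ almost surely. Hence $\limsup_t\mathbf P(X_t>4\lambda\psi(t))\le K/\lambda$.

**Part 3: Lower bound.** Suppose $X_t=o_{\mathbf P}(\psi(t))$. Below, $\alpha$, $\beta$ and $\psi$ are evaluated at $t$.

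If $3\tau_2\le2\tau_1$, then $\psi=O(\beta^2/\alpha)$. Take $q=\lceil\beta^2/\alpha^2\rceil$, so that $q\to\infty$ and $q=o(t)$. The subgradients contribute at most $2\beta^2/\alpha$ in magnitude to $\bar x(t+q)-\bar x(t)$. By the central limit theorem, the noise contribution divided by $\beta^2/\alpha$ tends to a nondegenerate Gaussian. The increment is therefore not $o_{\mathbf P}(\psi)$, a contradiction.

If $3\tau_2>2\tau_1$, then $\psi\sim\alpha/\beta$ and $\sqrt\beta=o(\psi)$. Take $q=\lceil\rho/\beta\rceil=o(t)$, with $0<\rho\le1/(4\lambda_n)$. On $[t,t+q]$, the partial sums of the noise terms are uniformly $O_{\mathbf P}(\sqrt\beta)$. Let $X^*=\max_{t\le u\le t+q}X_u$. Summing (11) gives
$$X^*\le(\rho+o(1))(\lambda_nX^*+\sqrt n\,\psi)+o_{\mathbf P}(\psi),$$
so $X^*\le2\rho\sqrt n\,\psi+o_{\mathbf P}(\psi)$.

Choose $i$ with $z_i\ne\theta_p$. By Part 1, $g_i$ is eventually constant almost surely. Summing coordinate $i$ of (11) then gives
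$$|x_i(t+q)|\ge\rho\psi\big(\min\{p,1-p\}-2\rho\lambda_n\sqrt n\big)-o_{\mathbf P}(\psi).$$
For small $\rho$, this is again a contradiction. ∎

## 7. Conclusion

Any sample quantile can be computed almost surely, on any connected network, at the capacity of a single link. No larger exponent holds on all networks, and the two-time-scale method converges only polynomially.

The speed has a cost. Each agent stores a digit string and buffers for its neighbors rather than one real number, and pivots reveal digits of their data. We have counted communication rounds only: the codes of Lemma 4 are not computationally efficient, and the constants are not explicit. Two questions remain open: how far the factor $\log^4(n/\delta)$ can be reduced, and whether $\Phi(\mathcal G)$ can be reached without knowing the graph.

## 8. Auxiliary Lemmas

**Lemma 4.** *Given $P$ and $\sigma^2$, for all large $\ell$ there is a deterministic code with $2^{b(\ell)}+1$ codewords in $\mathbb R^\ell$, each of squared norm at most $\ell P$, such that $b(\ell)\log2/\ell\to C$. It has a single decoder whose maximal error probability is at most $\exp(-\ell^{3/4})$ for every i.i.d. additive noise with second moment at most $\sigma^2$.*

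**Proof.** We use the following universal coding theorem (Csiszár and Körner, 2011, Theorem 10.2). Fix finite input and output alphabets and $R>\gamma>0$. For all large $\ell$ and every type $\pi$ of length $\ell$, there is a code with at least $e^{\ell(R-\gamma)}$ codewords, all of type $\pi$. With one fixed decoder, its maximal error probability on every discrete memoryless channel $W$ is at most $e^{-\ell(E(R,\pi,W)-\gamma)}$, where
$$E(R,\pi,W)=\min_{W'}\big\{\mathrm{KL}(W'\|W\mid\pi)+(I(\pi,W')-R)^+\big\}.$$

Fix $0<R<R'<C$. Take finitely supported $X_j$ with $\mathbf E[X_j^2]<P$ that converge in law to $X\sim\mathcal N(0,P)$. Let $Q_j$ round to the nearest point of $\{i/j: i\in\mathbb Z,\ |i|\le j^2\}$. We claim that, for some $j$,
$$I\big(X_j;Q_j(X_j+V)\big)\ge R'\quad\text{for every independent } V \text{ with } \mathbf E[V^2]\le\sigma^2.\tag{13}$$

Otherwise, choose $V_j$ violating (13) for each $j$. By tightness, a subsequence converges in law to some $V$ with $\mathbf E[V^2]\le\sigma^2$. Along it, $(X_j,Q_j(X_j+V_j))$ converges in law to $(X,X+V)$, with $X$ and $V$ independent. Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975), so $I(X;X+V)\le R'$.

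On the other hand, the estimate $\hat X=P(X+V)/(P+\sigma^2)$ has mean squared error at most $P\sigma^2/(P+\sigma^2)$. Hence $I(X;X+V)\ge h(X)-h(X-\hat X)\ge C$. This contradiction proves (13).

Fix such a $j$, and take types $\pi_\ell$ converging to the law of $X_j$. For large $\ell$, they satisfy the energy bound. They also satisfy $I(\pi_\ell,W)\ge(R+R')/2$ for all the quantized channels $W$ in (13), by uniform continuity of mutual information on finite alphabets. The same continuity and Pinsker's inequality bound $E(R,\pi_\ell,W)$ below by a positive constant, uniformly in $W$ and large $\ell$.

Thus every rate below $C$ is achieved with exponentially small error, and in particular with error at most $\exp(-\ell^{3/4})$ for large $\ell$. Letting the rate increase to $C$ slowly enough with $\ell$ proves the lemma. ∎

**Lemma 5 (Robbins and Siegmund, 1971).** *Let $Y_t,d_t\ge0$ be adapted, and let $a_t\ge0$ be deterministic and summable. If $\mathbf E_tY_{t+1}\le Y_t-d_t+a_t$ for all $t$, then almost surely $Y_t$ converges and $\sum_td_t<\infty$.*
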